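# A short proof of the scaled minimax theorem for sparse estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndaoud (2019) characterized, up to a factor 4, the minimax $\ell_q^q$ risk over $s$-sparse vectors in $\mathbb R^p$ whose non-zero entries exceed a given scale. We give a short, self-contained proof. Its main step compares a random support of size $s-1$ with the same support plus one coordinate, and applies the triangle inequality once. It requires no posterior distribution and no concentration inequality. The proof also removes the condition $s\ge 8q\log\log p$, reduces the factor 4 to 2, and gives the exact constant outside a vanishing window of scales. One constant in the original statement has to be corrected.

## 1. Introduction

### 1.1 Statement of the problem

Consider the Gaussian sequence model
$$Y=\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,\mathbb I_p),$$
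where $\beta$ belongs to
$$\Omega^p_{s,a}=\{\beta\in\mathbb R^p:\ |\beta|_0\le s,\ \ |\beta_j|\ge a\text{ whenever }\beta_j\ne0\}.$$
Here $1\le s<p/2$ and $a>0$. For a fixed $q\ge1$, the maximal risk of an estimator and the scaled minimax risk are
$$r(\hat\beta,a)=\sup_{\beta\in\Omega^p_{s,a}}\mathbf E_\beta\|\hat\beta-\beta\|_q^q,\qquad R(a)=\inf_{\hat\beta}r(\hat\beta,a).$$
The problem is to describe how $R(a)$ falls, as $a$ grows, from the global sparse minimax risk to the risk of an oracle that knows the support. We take $\sigma=1$. For general $\sigma$, replace $a$ by $a/\sigma$ and multiply all risks by $\sigma^q$. The Appendix contains complete proofs.

**Notation.** Let $\zeta$ be standard Gaussian, with density $\varphi$ and tail $Q(x)=\mathbf P(\zeta>x)$. Put
$$m=\mathbf E|\zeta|^q,\qquad L=\log(p/s-1),\qquad \tau=\sqrt{2L}.$$
We write $\vee$ and $\wedge$ for maximum and minimum, and $x\sim y$ for $x/y\to1$. The positive constants $c_q,C_q$ depend only on $q$ and may change from line to line. Asymptotic statements refer to $s/p\to0$. They are uniform in $a$, and $s$ may stay bounded.

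### 1.2 Related literature

- The theorem proved here is due to Ndaoud (2019), whose results we cite by their arXiv numbers. It refines the global minimax asymptotics of Donoho et al. (1992), and Ndaoud (2020) studies its analogue in regression. The original lower bound, like that of Butucea et al. (2018), uses a Bernoulli prior that puts mass outside the parameter set. This creates a remainder term, which is the source of the condition on $s$.
- A known way to avoid that remainder is to place one spike in each of $s$ blocks and analyse the posterior within a block. See Johnstone (2019, Chapter 8) for estimation and Butucea et al. (2023) for Hamming loss.
- Abraham et al. (2024) show that the minimax multiple testing risk at scale $\sqrt{2\log(p/s)}+b$ tends to $Q(b)$ when $s\to\infty$ and $s/p\to0$. The same profile appears below. Like them, we use the fact that a small shift of the threshold changes the false positives greatly and the false negatives very little.
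- Our lower bound combines two older ideas. The first is Assouad's (1983) averaging over neighbouring hypotheses, which Castro (2014) applies to supports of adjacent sizes for support recovery in adaptive sensing. The second is the constrained risk inequality of Brown and Low (1996), extended to general losses by Duchi and Ruan (2018). We truncate the likelihood ratio, as in adaptation lower bounds going back to Lepski (1990), instead of using its second moment.
- The proof of Theorem 1 is the classical flat prior argument. Lemma 8 is a standard thresholding estimate in the manner of Donoho and Johnstone (1994).

### 1.3 Main contribution

The main result of Ndaoud (2019, Corollary 10) places $R(a)$ asymptotically between $\Phi_o(a)/4$ and $\Phi_o(a)$, for an explicit function $\Phi_o$, provided that $s\ge8q\log\log p$. Corollary 5 below proves this for every $s$, with $1/2$ in place of $1/4$. A power of 2 in the printed formula for $\Phi_o$ must be corrected, since otherwise the upper bound is false for $q>2$ (Remark 6). Theorem 3 gives the non-asymptotic companion result, again for every $s$.

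The simplification comes from Theorem 2. Suppose that an estimator has maximal risk $r$. Its average error is then at most $r/s$ on a coordinate that has been added to the support, and at most $r/(p-s)$ on the same coordinate before it is added. The two situations differ by a one-dimensional Gaussian shift, so the triangle inequality bounds $r$ from below, with the sharp constant.

This step replaces the conditioning of the prior, the binomial deviation bound, and the computation and asymptotic analysis of the $\ell_q$ Bayes rule. Unlike the block method, it needs no control of a sum or a maximum of likelihood ratios. It treats all $q\ge1$ at once.

## 2. Towards lower bounds without remainder

The first bound is the cost of estimation on a known support.

**Theorem 1.** *For all $a>0$, we have $R(a)\ge sm$.*

The second is the cost of locating the support.

**Theorem 2.** *For all $\theta\ge a>0$ and $t\in\mathbb R$,*
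$$R(a)\ge\frac{s\,\theta^q\,Q(\theta-t)}{(1+\rho^{1/q})^q},\qquad\text{where }\ \rho=\frac{s}{p-s}\,e^{\theta t-\theta^2/2}.$$

The numerator is the loss that one-sided thresholding at $t$ incurs by missing entries of size $\theta$. The same expression will appear in the upper bounds. Choosing $t$ so that $\rho=1$ gives the non-asymptotic rate, and choosing $t$ slightly below $\tau$ gives $\rho\to0$ and the sharp constant.

## 3. Optimal estimators at a fixed scale

Let $\hat\beta^{[t]}_j=Y_j\mathbf 1(|Y_j|\ge t)$ denote hard thresholding, and put
$$\bar a=a\vee\tau,\qquad t_a=\frac{\bar a}2+\frac L{\bar a},\qquad u_a=\bar a-t_a.$$
Direct calculation gives
$$t_a-\tau=\frac{(\bar a-\tau)^2}{2\bar a},\qquad t_a^2-u_a^2=\tau^2,\qquad 0\le u_a\le t_a\le\bar a.\tag{1}$$
Ndaoud's estimator is $\hat\beta^a=\hat\beta^{[t_a]}$, and his non-asymptotic rate is
$$\Phi(a)=\begin{cases}a^q\big[(p-s)Q(t_a)+sQ(u_a)\big]\vee sm&\text{if }a\ge\tau,\\ s\tau^q&\text{if }a<\tau.\end{cases}$$

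**Theorem 3.** *For all $1\le s<p/2$ and $a>0$,*
$$c_q\,(\Phi(a)\vee sm)\le R(a)\le r(\hat\beta^a,a)\le C_q\,(\Phi(a)\vee sm).$$

This gives Proposition 5, Theorem 7 and Corollary 8 of Ndaoud (2019). The maximum with $sm$ can be dropped when $s\le p/4$, which is the range used in the proof of his Theorem 7. By Theorem 1, it cannot be dropped when $s/p$ approaches $1/2$.

The sharp asymptotics are governed by the decreasing function
$$\lambda(a)=\tau^q\,Q(a-\tau).$$

**Theorem 4.** *As $s/p\to0$, uniformly in $a>0$,*
$$(1-o(1))\,\big[m\vee\lambda(a)\big]\le\frac{R(a)}s\le(1+o(1))\,\Big[m\vee\Big(\lambda(a)+\frac m2\Big)\Big],\tag{2}$$
*and*
$$r(\hat\beta^a,a)\le(1+o(1))\,s\,(m+\lambda(a)).\tag{3}$$

In particular, $R(a)\sim r(\hat\beta^a,a)\sim s(m\vee\lambda(a))$ whenever $\lambda(a)\to0$ or $\lambda(a)\to\infty$.

To state the main result in its original form, let $s\le p/4$ and $\epsilon\in[0,1]$, and set
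$$a_q(\epsilon)=\sqrt{2L+q\epsilon\log L}+\sqrt{q\epsilon\log L},$$
$$\Phi_o(a)=\begin{cases}s\tau^q&\text{if }a\le a_q(0)=\tau,\\[1mm] \dfrac{s\,\tau^qL^{-q\epsilon/2}}{1+\sqrt{\frac\pi2q\epsilon\log L}}\vee sm&\text{if }a=a_q(\epsilon),\ 0<\epsilon<1,\\[3mm] sm&\text{if }a\ge a_q(1).\end{cases}$$

**Corollary 5 (main result).** *As $s/p\to0$, uniformly in $a>0$,*
$$\frac12-o(1)\le\frac{R(a)}{\Phi_o(a)}\le1+o(1).$$
*The ratio tends to $1$ if $a\ge a_q(1)$ or $\tau-a\to\infty$. It tends to $1/2$ if $a=a_q(\epsilon)$ with $\epsilon\in[0,1)$ fixed.*

**Remark 6 (comparison with the original statements).**

- In Ndaoud (2019), the middle numerator of $\Phi_o$ is $s(2L)^{q(1-\epsilon)/2}$, which is ours multiplied by $2^{-q\epsilon/2}$. The difference arises where $e^{-u_a^2/2}=L^{-q\epsilon/2}$ is replaced by $\tau^{-q\epsilon}$. The printed denominator also contains a factor $\sigma$ that is incompatible with scaling. With $\sigma=1$, our lower bound implies the printed one. For fixed $\epsilon\in(0,1)$, Corollary 5 shows that the ratio of $R(a)$ to the printed function tends to $2^{q\epsilon/2-1}$. Thus the printed upper bound holds there if and only if $q\epsilon\le2$.
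- His Theorem 9 asserts that $r(\hat\beta^a,a)\le(1+o(1))\Phi_o(a)$. With the corrected $\Phi_o$, this follows from our results whenever $\lambda(a)\to0$ or $\infty$. This covers $a\le\tau$, every fixed $\epsilon$, and $a\ge a_q(1)$. The assertion fails if $\lambda(a)=m/2$. In that case $\Phi_o(a)\sim sm$, whereas each entry equal to $a$ contributes at least
$$\mathbf E|\zeta|^q\mathbf 1(\zeta\ge-u_a)+a^q\big[Q(u_a)-Q(a+t_a)\big]\to3m/2.$$
To make Corollary 5 uniform in $a$, we therefore also use an estimator that raises each retained entry to magnitude at least $a$.

## 4. Estimators adaptive to the scale

The same estimates apply to the threshold $t^\sharp=\sqrt{2L+q\log L}$ proposed by Ndaoud (2019), which does not depend on $a$.

**Theorem 7.** *As $s/p\to0$, uniformly in $a>0$,*
$$r(\hat\beta^{[t^\sharp]},a)\le(1+o(1))\,s\,(m+\lambda(a)).$$

By (2), this single estimator is within a factor $2+o(1)$ of $R(a)$ at every scale, including the transition regime $\tau<a<a_q(1)$. It attains the exact constant whenever $\lambda(a)\to0$ or $\infty$.

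## 5. Conclusion

Adding one coordinate to a random support produces a lower bound with the same leading term as the risk of hard thresholding. The scaled minimax theorem then follows from elementary Gaussian tail estimates. The exact constant is left undetermined only for scales where $\lambda(a)$ stays bounded and exceeds $m/2$. There the two sides of (2) differ asymptotically by a factor of at most $3/2$.

## Appendix

Let $h=\varphi/Q=-(\log Q)'$ and $c=h(0)=\sqrt{2/\pi}$. The function $h(x)=\mathbf E(\zeta\mid\zeta>x)$ is increasing. The difference $h(x)-x$ is the mean of the density proportional to $e^{-xy-y^2/2}$ on $y>0$, so it is positive and decreasing. Hence
$$x\vee c\le h(x)\le x+c\quad(x\ge0),\qquad 0<h(x)\le1+|x|\quad(x\in\mathbb R).\tag{4}$$

**Proof of Theorem 1.** Draw $\beta_1,\dots,\beta_s$ independently and uniformly from $[a,a+n^2]$, where $n>2$, and set the other entries to zero. Fix $j\le s$ and condition on $(\beta_i,\xi_i)_{i\ne j}$, so that $\hat\beta_j=f(Y_j)$ for some function $f$. In the variables $y=Y_j$ and $z=\xi_j$, the conditional mean of $|\hat\beta_j-\beta_j|^q$ is at least
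$$\frac1{n^2}\int_{a+n}^{a+n^2-n}\!\int_{-n}^n|f(y)-y+z|^q\varphi(z)\,dz\,dy\ \ge\ \Big(1-\frac2n\Big)\int_{-n}^n|z|^q\varphi(z)\,dz,$$
because $|v+z|^q+|v-z|^q\ge2|z|^q$. Sum over $j\le s$ and let $n\to\infty$. ∎

**Proof of Theorem 2.** Fix an estimator with $r=r(\hat\beta,a)<\infty$. Draw $(T,J)$ uniformly among the pairs consisting of a set $T\subset\{1,\dots,p\}$ of size $s-1$ and an index $J\notin T$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(T,J,Y)$ when $\beta=\theta\mathbf 1_T$ and $\beta=\theta\mathbf 1_{T\cup\{J\}}$ respectively. Both vectors lie in $\Omega^p_{s,a}$.

Under $\mathbb P_0$, given $T$ and $Y$, the index $J$ is uniform on the $p-s+1$ zero coordinates. Under $\mathbb P_1$, given $T\cup\{J\}$ and $Y$, it is uniform on the $s$ non-zero coordinates. Therefore
$$\mathbb E_0|\hat\beta_J|^q\le\frac r{p-s},\qquad\mathbb E_1|\hat\beta_J-\theta|^q\le\frac rs.$$
The event $A=\{Y_J\le t\}$ has $\mathbb P_1(A)=Q(\theta-t)$. On this event, $d\mathbb P_1/d\mathbb P_0=e^{\theta Y_J-\theta^2/2}\le e^{\theta t-\theta^2/2}$. The triangle inequality in $L^q(\mathbb P_1)$ gives
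$$\theta\,Q(\theta-t)^{1/q}\le\big(\mathbb E_1|\theta-\hat\beta_J|^q\big)^{1/q}+\big(\mathbb E_1|\hat\beta_J|^q\mathbf 1_A\big)^{1/q}\le\Big(\frac rs\Big)^{1/q}\big(1+\rho^{1/q}\big).\qquad∎$$

For the upper bounds, put $N(t)=\mathbf E|\zeta|^q\mathbf 1(|\zeta|\ge t)$.

**Lemma 8.** *For all $t\ge0$,*
$$r(\hat\beta^{[t]},a)\le sm+s\sup_{\theta\ge a}\theta^qQ(\theta-t)+pN(t),\qquad pN(t)\le C_q\,s\,(1+t)^{q-1}e^{(\tau^2-t^2)/2}.$$

*Proof.* A zero entry contributes $N(t)$. An entry of magnitude $\theta$ has error $|\xi_j|$ if it is retained. Otherwise it has error $\theta$, which happens with probability at most $Q(\theta-t)$. For the second bound, $N$ is bounded and $N(t)\sim2t^{q-1}\varphi(t)$ as $t\to\infty$ by l'Hôpital's rule, while $p\le2(p-s)=2se^{\tau^2/2}$. ∎

**Proof of Theorem 3.** Write $t=t_a$, $u=u_a$ and $D=\bar a^qQ(u)$. In Theorem 2, the choice $\theta=\bar a$ gives $\rho=1$. Together with Theorem 1, this yields $R(a)\ge s(m\vee2^{-q}D)$.

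On the event $\{\zeta>\theta-t\}$ we have $\theta\le t+|\zeta|$. Also $Q(a-t)\le2Q(u)$, since either $u=a-t$ or $u=0$. Thus, for $\theta\ge a$,
$$\theta^qQ(\theta-t)\le2^{q-1}\big(m+t^qQ(a-t)\big)\le2^q(m+D).$$
By (1) and (4), $e^{(\tau^2-t^2)/2}=\sqrt{2\pi}\,\varphi(u)\le\sqrt{2\pi}\,(1+u)Q(u)$. Hence
$$pN(t)\le C_q\,s\,\frac{1+u}{1+t}\,(1+\bar a)^qQ(u)\le C_q\,s\,(1+D).\tag{5}$$
Lemma 8 now gives $r(\hat\beta^a,a)\le C_q\,s(m\vee D)$.

Finally, $\Phi(a)\vee sm$ lies between $s(m\vee D)$ and $2s(m\vee D)$. Indeed, if $a<\tau$ then $\Phi(a)=2sD$. If $a\ge\tau$ then $(p-s)Q(t)\le sQ(u)$, because $(p-s)\varphi(t)=s\varphi(u)$ and $h(t)\ge h(u)$. ∎

The next lemma evaluates the term common to Theorem 2 and Lemma 8. From now on, $w=\tau^{1/4}\to\infty$.

**Lemma 9.** *Let $\theta>0$, and suppose that either $|t-\tau|\le w^{-2}$, or $t=t_a$ for some $a\le\theta$. The following hold uniformly.*

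1. *If $|\theta-\tau|\le w$, then $\theta\sim\tau$ and $\theta^qQ(\theta-t)\sim\lambda(\theta)$.*
2. *If $\theta\ge\tau+w$, then $\theta^qQ(\theta-t)\to0$ and $\lambda(\theta)\to0$.*
3. *For every $\theta$, $\theta^qQ(\theta-t)\le(1+o(1))\lambda(\theta)+o(1)$.*

*Proof.* In part 1, (1) shows that $|t-\tau|\le w^2/\tau=w^{-2}$ for both kinds of threshold. By (4),
$$|\log Q(\theta-t)-\log Q(\theta-\tau)|\le(w+2)w^{-2}\to0.$$
In part 2, put $x=\theta-\tau\ge w$. Then $\theta\le x^4+x$, and $t-\tau\le x/2$ for both kinds of threshold, again by (1). Both quantities are therefore at most $(x^4+x)^qQ(x/2)\to0$. For part 3, only $\theta<\tau-w$ remains, and there $\theta^q\le\tau^q\le\lambda(\theta)/Q(-w)$. ∎

**Proof of Theorem 4.**

*Lower bound.* Apply Theorem 2 with $\theta=a\vee(\tau-w)$ and $t=\tau-w^{-2}$. Since $\theta t-\theta^2/2\le t^2/2$,
$$\rho\le e^{(t^2-\tau^2)/2}\le e^{-w^2/2}\to0.$$
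Parts 1 and 2 of Lemma 9 give $R(a)/s\ge(1-o(1))\lambda(\theta)-o(1)$, and $\lambda(\theta)\ge Q(-w)\lambda(a)$. Combining this with Theorem 1 proves the left side of (2).

*Hard thresholding.* Let $t,u,D$ be as in the proof of Theorem 3. By (5), $pN(t)\le C_q\,sD(1+u)/(1+t)$ once $\tau\ge1$. Apply Lemma 9 with $\theta=\bar a$. If $\bar a\ge\tau+w$, then $D\to0$. Otherwise $u\le w=o(t)$ and $D\sim\lambda(\bar a)\le\lambda(a)$. In both cases
$$pN(t)=o\big(s(1+\lambda(a))\big).\tag{6}$$
Since $\lambda$ is decreasing, Lemma 8 and part 3 of Lemma 9 now give (3).

*Upper bound in (2).* By passing to subsequences, we may assume that $\lambda(a)$ either tends to infinity or stays bounded. In the first case (3) suffices. In the second, $b=a-\tau\to\infty$, and we use
$$\tilde\beta_j=\operatorname{sign}(Y_j)\,(|Y_j|\vee a)\,\mathbf 1(|Y_j|\ge t),\qquad t=t_a.$$
Since $t\ge a/2$, a zero entry contributes at most $2^qN(t)$. For a non-zero entry, assume by symmetry that $\beta_j=\theta\ge a$. The error is $|\xi_j\vee(a-\theta)|$ if $Y_j\ge t$, and $\theta$ if $|Y_j|<t$. If $Y_j\le-t$, the error is at most $2|\xi_j|$ and $|\xi_j|\ge t$, which again contributes at most $2^qN(t)$. By (6) and Lemma 9,
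$$\frac{r(\tilde\beta,a)}s\le\sup_{x\ge0}\Big[\mathbf E|\zeta\vee(-x)|^q+\lambda(a+x)\Big]+o(1).$$
The first term in the bracket is at most $m\wedge(m/2+x^q)$. The second is at most $\lambda(a)e^{-bx}$, because $h\ge b$ on $[b,\infty)$. So the bracket is at most $m/2+\lambda(a)+o(1)$ for $x\le b^{-1/2}$, and at most $m+o(1)$ for $x>b^{-1/2}$. ∎

**Proof of Corollary 5.** If $a\le\tau$, then $\lambda(a)\ge\tau^q/2\to\infty$. By (2), $R(a)/\Phi_o(a)\sim Q(a-\tau)\in[1/2,1]$, which proves all the claims in this range.

Let $a=a_q(\epsilon)$ with $0<\epsilon\le1$. Then $u=u_a=\sqrt{q\epsilon\log L}$ and eventually $a-\tau\le2u\le w$. Lemma 9 gives
$$\lambda(a)\sim\tau^qQ(u)=\frac{2^{q/2}L^{q(1-\epsilon)/2}}{\sqrt{2\pi}\,h(u)}.\tag{7}$$
In particular $\lambda(a_q(1))\to0$. Since $\lambda$ is decreasing, (2) gives $R(a)\sim sm$ for all $a\ge a_q(1)$.

For $\epsilon<1$, the fraction in the definition of $\Phi_o$ equals $2s\tau^q\varphi(u)/(u+c)$. Hence
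$$\Phi_o(a)\sim s\,\big(m\vee\kappa\lambda(a)\big),\qquad\kappa=\frac{2h(u)}{u+c}.$$
By (4), $1\le\kappa\le2$, and $\kappa\to2$ if $u\to\infty$. We now compare with (2). The lower bound follows from $\kappa\le2$. Along sequences with $\lambda(a)\to\infty$, the upper bound follows from $\kappa\ge1$. Along sequences with $\lambda(a)$ bounded, we have $u\to\infty$ and $\kappa\to2$, so it follows from $\lambda+m/2\le m\vee2\lambda$.

Finally, for fixed $\epsilon\in(0,1)$, we have $\kappa\to2$, and $\lambda(a)\to\infty$ by (7). Thus $R(a)\sim s\lambda(a)\sim\Phi_o(a)/2$. ∎

**Proof of Theorem 7.** Eventually $0\le t^\sharp-\tau\le q\log L/(2\tau)\le w^{-2}$. By Lemma 8, $pN(t^\sharp)\le C_q\,s\,\tau^{q-1}L^{-q/2}=o(s)$. The result follows from Lemma 8 and part 3 of Lemma 9. ∎
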